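# Counting ADMM subproblems: a √d lower bound for deterministic solvers and a method with few penalty matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

ADMM and interior point methods reduce a nonsmooth problem in $d$ variables to a sequence of regularized linear systems. This paper asks how many systems a deterministic method needs when solves and matrix-vector products are its only access to the Hessian. The method may choose any positive semidefinite penalty matrix in each system. It receives exact answers, and all other computation is free. We show that it needs

$$\Omega\Big(\min\Big\{d,\ \sqrt d\,\log\big(1+\sqrt{\kappa/d}\big)\Big\}\Big)$$

queries to reduce the objective error of a lasso with condition number $\kappa$ by a factor of four. On the hard family, classical methods match this bound up to a constant when $\kappa\le d$ or $\kappa\ge d^2$. For linear feasibility, accessed through weighted least squares and with certificates of squared norm at most $1+B$, the deterministic complexity is $\Theta(\min\{d,\sqrt d\log B\})$ for all $B\ge d$.

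We also show that the matrices in these systems rarely need to change. Consider any closed convex loss on the nonnegative orthant with a primal-dual solution in the unit box. A new deterministic method reaches accuracy $\varepsilon$ with $O(\sqrt d\log d\,\log(d/\varepsilon))$ exact ADMM subproblems, using only $O(\log(d/\varepsilon))$ distinct diagonal penalties. These results count subproblems and make no claim about running time.

## 1 Introduction

Many estimators solve a problem of the form

$$\text{minimize}_{x\in\mathbb R^d}\quad f(x)+h(x),\tag{1}$$

where the convex loss $f$ depends on the data and $h$ is an $\ell_1$ penalty or a bound constraint. The alternating direction method of multipliers (ADMM) touches $f$ only through the *$x$-update*

$$\operatorname*{argmin}_x\ f(x)+\tfrac12\|x-v\|_W^2,\tag{2}$$

usually with the penalty matrix $W=\rho I$. For the lasso, $f$ is quadratic with Hessian $H=A^TA$, and (2) is a linear system in $H+W$.

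Zhao, Frangella and Udell (2022) made this system cheap with a Nyström preconditioner. Their method, NysADMM, outperformed specialized solvers for the lasso, logistic regression and support vector machines (SVMs). They took this as evidence that one fast linear solver, placed inside ADMM, could serve a wide range of learning problems. Their analysis bounds the cost of each subproblem but not the number of subproblems.

Two questions decide how far this approach can go.

The first is how many linear solves a nonsmooth problem costs. Well-tuned ADMM uses on the order of $\sqrt\kappa$ solves per digit of accuracy, and interior point methods use on the order of $\sqrt d$. An exact solve with a freely chosen $W$ is a strong primitive: one call minimizes any positive definite quadratic. A better outer loop might therefore need far fewer calls.

The second is how often $W$ must change. ADMM is attractive because one factorization or preconditioner serves many iterations. Interior point methods avoid polynomial dependence on $\kappa$, but they change $W$ at every step.

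We answer the first question for deterministic methods: the interior point count cannot be improved, apart from the savings that first-order methods or reading the whole matrix already give. For the second, we show that logarithmically many penalties suffice to come within a factor $\log d$ of that count.

### 1.1 Contributions

1. We prove that deterministic algorithms need $\Theta(\min\{d,\sqrt d\log B\})$ weighted least-squares solves for linear feasibility with $d$ inequalities and certificate bound $B\ge d$. The lower bound allows arbitrary positive definite weights, exact arithmetic and unlimited memory.
2. We prove a deterministic lower bound for the lasso and nonnegative least squares in terms of the dimension, the condition number and the number of large eigenvalues. On the hard family it is tight up to a constant for $\kappa\le d$ and $\kappa\ge d^2$, and up to $O(\log d)$ in between.
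3. We extend the lower bound to ill-conditioned SVMs without intercept and to weakly regularized logistic regression.
4. We give a method, SteinerSplit, that uses $O(\log(d/\varepsilon))$ diagonal penalties and $O(\sqrt d\log d)$ exact $x$-updates for each. It needs bounds on a primal-dual solution, but no smoothness or strong convexity.

### 1.2 Related work

Giselsson and Boyd (2017) give sharp linear rates for ADMM with a fixed metric. Frangella et al. (2023) prove sublinear and linear rates for inexact variants that include NysADMM.

The $\sqrt d$ iteration bound is due to Renegar (1988) for linear programs. Kojima et al. (1989) and Monteiro and Adler (1989) extended it to quadratic programs. Tran-Dinh et al. (2014) follow a central path using proximal steps on a general convex term. All of these methods update the metric at every step. Lee and Sidford (2014) replace $d$ by the rank, up to logarithms, using randomized estimates of leverage scores.

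Existing iteration lower bounds for interior point methods constrain the iterates. They concern particular primal-dual steps (Todd and Ye, 1996) or methods that follow a central path (Deza et al., 2008; Allamigeon et al., 2022). First-order lower bounds (Nemirovski and Yudin, 1983; Ouyang and Xu, 2021) do not allow solves with the data matrix. Streaming results (Assadi et al., 2019; Liu et al., 2023) limit memory and concern problems with many more constraints than variables. We know of no earlier $\sqrt d$ lower bound, with $d$ the number of inequalities, for unrestricted deterministic algorithms with a linear-system oracle. Our proof uses the resisting-oracle method of Nemirovski and Yudin.

SteinerSplit combines several known ideas:

- Its cuts come from monotonicity, as in projective splitting (Eckstein and Svaiter, 2008).
- It alternates fixed-metric work with rescaling, as in Chubanov (2015).
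- It queries Steiner points, whose stability on nested sets was shown by Bubeck et al. (2020). Martínez-Rubio and Guzmán (2026) use such movement bounds for optimization over $\ell_p$ balls.
- It extracts its output from an accuracy certificate (Nemirovski et al., 2010).

The additional ingredient is a concave potential that halves with each rescaling.

### 1.3 Organization of the paper

Section 2 defines the oracles and the algorithm. Section 3 describes the applications, and Section 4 states the results. Section 5 lists what remains open. All proofs are in Appendix A.

### 1.4 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|z\|_W^2=z^TWz$. Entrywise products and quotients are $x\circ y$ and $x/y$. The negative part of $x$ is $x_-=\max(-x,0)$, and $\mathbf 1$ is the all-ones vector. The orthogonal projector onto a subspace $V$ is $\Pi_V$. Convex functions are closed and proper, and $d\ge2$. The symbols $c$, $C_0$ and $d_0$ denote positive absolute constants, which we have not optimized.

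## 2 Algorithm

### 2.1 The subproblem oracle

For a quadratic loss with unknown Hessian $H\succ0$, a *Hessian query* returns either $Hb$ or $(H+W)^{-1}b$. The algorithm chooses the vector $b$ and the symmetric matrix $W\succeq0$. The linear term and the regularizer are known.

For an unknown subspace $V\subseteq\mathbb R^d$, a *projection query* $(W,b)$ with $W\succ0$ returns

$$\operatorname*{argmin}_{z\in V}\|z-b\|_W .$$

This is a weighted least-squares solve. It is also the update (2) for the indicator function of $V$.

A deterministic algorithm chooses each query, and its output, as an arbitrary function of the earlier answers. The model includes ADMM with any deterministic penalty rule, reweighted least squares and log-barrier interior point methods. It includes NysADMM once its random test matrix is fixed, although the hard instance may then depend on that matrix.

### 2.2 Cuts and Steiner points

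We state the algorithm for the problem

$$\text{minimize } f(x)\quad\text{subject to } x\ge0 .\tag{3}$$

A *KKT pair* is a pair $(x_\star,y_\star)\ge0$ with $y_\star\in\partial f(x_\star)$ and $x_\star^Ty_\star=0$. We assume that one lies in $[0,1]^{2d}$.

Each $x$-update reveals a point $x$ and a subgradient $y\in\partial f(x)$. Monotonicity gives $(x_\star-x)^T(y_\star-y)\ge0$. Hence every KKT pair satisfies the linear *cut*

$$\chi(p,q):=p^Ty+x^Tq-x^Ty\le0 .\tag{4}$$

The algorithm keeps the set $\mathcal K$ of pairs in the box that satisfy all cuts so far. It measures how far a pair is from complementarity by the concave function

$$\Psi_\delta(p,q)=\sum_{i=1}^d\sqrt{(p_i+\delta)(q_i+\delta)} .$$

The *Steiner point* of a nonempty compact convex set $Z$ is

$$\operatorname{st}(Z)=\mathbb E\big[\operatorname*{argmax}_{z\in Z}g^Tz\big],\qquad g\sim N(0,I).$$

It is a deterministic point of $Z$.

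### 2.3 SteinerSplit

> **Algorithm 1: SteinerSplit**
>
> **Input:** $x$-update oracle for $f$, accuracy $\varepsilon\in(0,1]$.
>
> Set $\mathcal K=[0,1]^{2d}$. For $k=1,\dots,\lceil\log_2(68d^{3/2}/\varepsilon)\rceil$, set $\delta=4^{-k}$ and run one phase:
>
> 1. Let $(p^\circ,q^\circ)$ maximize $\Psi_\delta$ on $\mathcal K$. Set $s_i=\sqrt{(q_i^\circ+\delta)/(p_i^\circ+\delta)}$.
> 2. While the set $Z=\{s\circ p+q/s:\ (p,q)\in\mathcal K,\ \Psi_\delta(p,q)\ge2d\sqrt\delta\}$ is nonempty:
>    - set $v=\operatorname{st}(Z)$;
>    - compute $x=\operatorname{argmin}_x f(x)+\frac12\|s\circ x-v\|^2$ and $y=s\circ(v-s\circ x)$;
>    - add the cut (4) to $\mathcal K$.
>
> Let $x_t$ and $\chi_t$ be the points and cuts from all phases. Find a probability vector $\lambda$ with $\sum_t\lambda_t\chi_t\ge-\varepsilon$ on $[0,1]^{2d}$.
>
> **Output:** $\hat x=\sum_t\lambda_tx_t$.

All updates in one phase use the penalty $W=\operatorname{diag}(s)^2$. For a quadratic loss they can therefore share one factorization. The other steps do not access $f$.

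Table 1 compares the methods on the family used in our lower bound.

**Table 1.** Cost of reducing the error in problem (5) below by a factor of four, with $\sigma=\kappa$.

| Method | Hessian queries | Distinct matrices $H+W$ |
|---|---|---|
| Accelerated proximal gradient | $O(\sqrt\kappa)$ | none |
| Nyström reconstruction | $r+1$ | none |
| Short-step interior point | $O(\sqrt d\log(d\kappa))$ | one per solve |
| SteinerSplit | $O(\sqrt d\log d\,\log(d\kappa))$ | $O(\log(d\kappa))$ |
| Any deterministic method | $\Omega(\min\{r,\sqrt d\log(1+\sqrt{\kappa/d})\})$ | unrestricted |

## 3 Applications

### 3.1 Lasso, elastic net and logistic regression

For $h=\gamma\|\cdot\|_1$, problem (1) becomes (3) in $2d$ variables with

$$\tilde f(x',x'')=f(x'-x'')+\gamma\mathbf 1^T(x'+x'').$$

Consider an $x$-update for $\tilde f$ with diagonal weights $(w',w'')$. Minimizing first over pairs with a fixed difference reduces it to one update for $f$, with weights $w'\circ w''/(w'+w'')$.

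Our hard family is

$$F(x)=\tfrac12x^THx-x_1+\sigma\|x_-\|_1,\qquad H=I+(\kappa-1)\Pi_V,\qquad\dim V=r.\tag{5}$$

The parameters $\kappa$, $r$ and $\sigma\in[2\sqrt\kappa,\infty]$ are known, and $V$ is unknown. The case $\sigma=\infty$ is nonnegative least squares. For finite $\sigma$, the identity $2\|x_-\|_1=\|x\|_1-\mathbf 1^Tx$ shows that $F$ is, up to a constant, a lasso objective with

$$A=H^{1/2},\qquad\gamma=\sigma/2,\qquad A^Tb=e_1+\gamma\mathbf 1.$$

The effective dimension of $H-I$ is at most $r$ at every regularization level.

### 3.2 Support vector machine

The dual SVM without intercept is

$$\text{minimize }\tfrac12\alpha^TQ\alpha-\mathbf 1^T\alpha\quad\text{subject to }0\le\alpha\le C,\tag{6}$$

where $Q$ is the label-signed kernel matrix. Any problem with this box constraint becomes (3) if we set $\tilde f(x,x')=f(x)$ when $x+x'=C\mathbf 1$, and $+\infty$ otherwise. An update for $\tilde f$ with weights $(w,w')$ is one update for $f$ with weights $w+w'$.

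### 3.3 Linear programming

By Farkas' lemma, exactly one of $V$ and $V^\perp$ contains a vector $z\ge0$ with $z_1=1$. The *Farkas problem with bound $B$* asks which one does, given that such a vector exists with $\|z\|^2\le1+B$. The quantity $\log B$ plays the role of the bit length in interior point bounds.

## 4 Complexity analysis

The lower bounds all come from one construction.

**Theorem 4.1.** *Let $d\ge d_0$, $1\le r\le d/2$ and $B>0$. Suppose a deterministic algorithm makes at most $T$ projection queries, where*

$$T<\frac1{C_0}\min\Big\{r,\ \sqrt d\,\log\Big(1+\frac B{\sqrt d}\Big)\Big\}.$$

*Then there are $r$-dimensional subspaces $V_0,V_1$ on which it receives identical answers, and nonnegative vectors $p\in V_1$ and $q\in V_0^\perp$ with*

$$p_1=q_1=1,\qquad\|p\|^2+\|q\|^2\le2+B.$$

*In particular, the algorithm does not solve the Farkas problem with bound $B$.*

The proof maintains a smaller copy of the problem inside the original one. Each query removes four coordinates from the copy and worsens its scaling by a factor $1+O(1/\sqrt d)$.

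The next result transfers the bound to the lasso. Call $\hat x$ *acceptable* if its objective error is at most one quarter of the error at the origin.

**Theorem 4.2.** *Let $d\ge d_0$, $1\le r\le d/2$ and $\kappa\ge16$. A deterministic algorithm that returns an acceptable point for every instance of (5) makes at least*

$$c\,\min\Big\{r,\ \sqrt d\,\log\big(1+\sqrt{\kappa/d}\big)\Big\}$$

*Hessian queries on some instance.*

Classical algorithms supply the upper bounds.

**Proposition 4.3.** *For $\kappa\ge16$, an acceptable point for (5) can be found deterministically with $O(\min\{r,\sqrt\kappa,\sqrt d\log(d\kappa)\})$ Hessian queries. For $B\ge d$, the Farkas problem can be solved deterministically with $O(\min\{d,\sqrt d\log B\})$ projection queries. Diagonal matrices $W$ suffice in both cases.*

Taking $r=\lfloor d/2\rfloor$ in Theorem 4.1, the deterministic complexity of the Farkas problem is $\Theta(\min\{d,\sqrt d\log B\})$ for $B\ge d$.

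For problem (5) there are three regimes:

- If $\kappa\le d$ and $r\ge\sqrt\kappa$, the cost is $\Theta(\sqrt\kappa)$. Exact solves are then worth no more than products in the worst case.
- If $\kappa\ge d^2$ and $r\ge\sqrt d\log\kappa$, the interior point count is optimal.
- If $r$ is the smaller term in Theorem 4.2, recovering the large eigenspace is optimal.

**Corollary 4.4.** *Let $d\ge d_0$. The following bounds hold for deterministic algorithms.*

1. *Let $\Lambda\ge d^5$ and $C\ge2$. Finding an acceptable feasible point of (6) for every $I\preceq Q\preceq\Lambda I$ takes at least $c\min\{d,\sqrt d\log\Lambda\}$ Hessian queries.*
2. *Let $0<\gamma\le d^{-4}$. Consider*
$$\min_x\ \sum_{i=1}^d\log\big(1+e^{-(Ax)_i}\big)+\gamma\|x\|_1,\qquad A\in\mathbb R^{d\times d},\ \|A\|\le1.$$
*Allow products with $A$ and $A^T$, and solves with $A^TWA+\rho I$ for any $W\succeq0$ and $\rho>0$. Estimating the optimal value to within $1/4$ takes at least $c\min\{d,\sqrt d\log(1/\gamma)\}$ such operations.*

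The systems in part 2 include those that NysADMM solves for logistic regression.

We now turn to the number of penalties.

**Theorem 4.5.** *Let $f$ be convex, and suppose (3) has a KKT pair in $[0,1]^{2d}$. With exact $x$-updates, Algorithm 1 returns $\hat x$ with*

$$f(\hat x)+\|\hat x_-\|_1\le f(x_\star)+\varepsilon.\tag{7}$$

*It uses at most $\lceil\log_2(68d^{3/2}/\varepsilon)\rceil$ diagonal penalties, and at most $1+32\sqrt d\log(26d)$ updates with each.*

**Corollary 4.6.** *Let $f$ be convex. Suppose $f+\gamma\|\cdot\|_1$ has a minimizer with $\|x_\star\|_\infty\le R$, where $R$ is known, and let $0<\varepsilon\le\gamma R$. Then an $\varepsilon$-minimizer can be found with $O(\log(d\gamma R/\varepsilon))$ diagonal penalties and $O(\sqrt d\log d)$ exact $x$-updates for each.*

No condition number appears in this bound. For a nonquadratic loss, an $x$-update means an exact solution of (2), not a single Newton step.

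**Corollary 4.7.** *Let $d\ge d_0$ and $\varepsilon\le d^{-4}$. Any deterministic algorithm that guarantees (7) under the hypothesis of Theorem 4.5 needs $c\min\{d,\sqrt d\log(1/\varepsilon)\}$ $x$-updates. This holds even for quadratic $f$ and unrestricted penalties.*

Thus SteinerSplit is optimal among deterministic methods, up to $O(\log d)$, when $e^{-\sqrt d}\le\varepsilon\le d^{-4}$.

## 5 Conclusion

A black-box linear solver does not make nonsmooth problems as easy as ridge regression. For deterministic methods, the $\sqrt d$ factor of interior point theory is a limit on information, whatever path the iterates follow. Frequent changes of the penalty, on the other hand, are unnecessary.

Two limitations remain. First, the lower bounds do not cover randomized algorithms that succeed with high probability on each fixed instance. The method of Lee and Sidford (2014) indicates that randomization helps when $r$ is small, and we do not know whether it helps when $r$ is proportional to $d$. Second, Steiner points are expensive to compute. A practical method with the guarantees of Theorem 4.5 would need a cheaper center.

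## Appendix A. Proofs of main results

We take $d_0=6\cdot10^6$ and $C_0=2\cdot192^2$.

### A.1 Preliminaries

#### A.1.1 Answers with large entries of both signs

A vector $x$ answers the projection query $(W,b)$ for a subspace $U$ exactly when $x\in U$ and $y=W(b-x)\in U^\perp$. The next lemma shows that every nonzero query has a possible answer in which $x$ and $y$ each have a large positive entry and a large negative entry.

**Lemma A.1.** *Let $m\ge3\cdot10^6$, let $W\succ0$ be $m\times m$, and let $b\in\mathbb R^m$ be nonzero. Let $\mathcal F$ be a set of at most $m/20$ indices. There are nonzero vectors $x$ and $y=W(b-x)$ with $x^Ty=0$, and four distinct indices $i,i',j,j'\notin\mathcal F$, such that*

$$\min\{x_j,-x_{j'}\}\ge\frac{\|x\|}{192},\qquad\min\{y_i,-y_{i'}\}\ge\frac{\|y\|}{192}.$$

*Proof.* The claim is unchanged by positive scalings of $W$ and $b$. Scale $W$ so that $1$ is a median eigenvalue, with unit eigenvector $u$. Put $E=(I+W)^{-1}$. Then

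$$0\prec E\prec I,\qquad Eu=u/2,\qquad\operatorname{tr}E\ge m/4,\qquad\operatorname{tr}(I-E)\ge m/4 .$$

Scale $b$ so that $v=(I-E)b$ has norm one. Since $WE=I-E$, for every vector $w$,

$$x=v+Ew\quad\Longrightarrow\quad W(b-x)=v-(I-E)w.\tag{8}$$

*Choice of indices.* By the trace bounds, at least $m/8$ indices $a$ have $E_{aa}\ge1/8$, and at least $m/8$ have $1-E_{aa}\ge1/8$. Let $\tau=1/208$. Discard $\mathcal F$, and discard the at most $2/\tau^2$ indices where $|u_a|>\tau$ or $|v_a|>\tau$.

Each row of $E$ has norm at most one, so it has at most $1/\tau^2$ entries larger than $\tau$ in magnitude. Also $m/8-m/20>5/\tau^2+3$. We can therefore choose four distinct remaining indices, one at a time, so that

$$E_{jj},\ E_{j'j'},\ 1-E_{ii},\ 1-E_{i'i'}\ \ge\ 1/8$$

and every off-diagonal entry of $E$ among them has magnitude at most $\tau$.

*Choice of vectors.* Let $w=\frac14(e_j-e_{j'}-e_i+e_{i'})$, so that $\|w\|=1/2$. Applying (8) to $w+tu$ gives

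$$x(t)=v+Ew+\tfrac t2u,\qquad y(t)=v-(I-E)w-\tfrac t2u .$$

At $t=0$,

$$x(0)^Ty(0)=1+v^T(2E-I)w-w^TE(I-E)w\in\big[\tfrac7{16},\tfrac32\big].$$

Moreover $x(t)^Ty(t)=x(0)^Ty(0)-\frac t2u^Tw-\frac{t^2}4$. At $t=3$ this is at most $\frac32+\frac34-\frac94=0$. Choose a root $t\in(0,3]$, and put $x=x(t)$ and $y=y(t)$.

Then $\|x\|,\|y\|\le3$. Each of $x_j$, $-x_{j'}$, $y_i$ and $-y_{i'}$ is at least

$$\tfrac1{32}-\tau-\tfrac34\tau-\tfrac32\tau=\tfrac1{64}.\qquad\square$$

#### A.1.2 Hessian queries are projection queries

**Lemma A.2.** *One projection query to $V$ simulates one Hessian query to $H=I+(\kappa-1)\Pi_V$. A diagonal penalty leads to diagonal weights.*

*Proof.* A product $Hb$ needs only $\Pi_Vb$. For a solve, put

$$W'=(I+W)^{-1}(\kappa I+W),\qquad b'=(\kappa I+W)^{-1}b.$$

The two factors of $W'$ commute, so $W'$ is symmetric positive definite. Let $z\in V$ answer the query $(W',b')$, and let $z'=W'(b'-z)\in V^\perp$. Then

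$$(H+W)(z+z')=(\kappa I+W)z+(I+W)z'=b.\qquad\square$$

#### A.1.3 Acceptable points reveal the optimal value

**Lemma A.3.** *Let $F(x)=\frac12x^THx-\ell(x)$, where $H\succ0$ and $\ell:\mathbb R^d\to[-\infty,\infty)$ is positively homogeneous with $\ell(0)=0$. Suppose*

$$\omega=\sup_{x:\ \ell(x)>0}\frac{\ell(x)^2}{x^THx}\in(0,\infty).$$

*Then $\inf F=-\omega/2$, and every acceptable $\hat x$ has $\ell(\hat x)\in[\omega/2,3\omega/2]$.*

*Proof.* Minimizing along each ray gives $\inf F=-\omega/2$. An acceptable point has $F(\hat x)<0$, so $\ell(\hat x)>0$. Hence

$$\frac\omega8\ge F(\hat x)+\frac\omega2\ge\frac{\ell(\hat x)^2}{2\omega}-\ell(\hat x)+\frac\omega2=\frac{(\ell(\hat x)-\omega)^2}{2\omega}.\qquad\square$$

For (5) we take $\ell(x)=x_1-\sigma\|x_-\|_1$. Testing $x=e_1$ gives $\omega\ge1/\kappa$.

Let $(x_\star,y_\star)$ be the KKT pair of (5) for $\sigma=\infty$. Complementarity gives $\|x_\star\|^2\le x_\star^THx_\star=(x_\star)_1$. It follows that

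$$\|x_\star\|\le1,\qquad\|y_\star\|=\|Hx_\star-e_1\|\le\sqrt\kappa+1\le2\sqrt\kappa.\tag{9}$$

So the penalty in (5) is exact, and $x_\star$ minimizes $F$ for every allowed $\sigma$.

#### A.1.4 Stability of Steiner points

The next argument follows Bubeck et al. (2020), using the Gaussian width of the $\ell_1$ ball.

**Lemma A.4.** *Let $Z_1\supseteq\dots\supseteq Z_N$ be nonempty compact convex subsets of the unit $\ell_1$ ball of $\mathbb R^d$. If consecutive Steiner points are at distance at least $1/(4\sqrt d)$, then $N\le1+32\sqrt d\log(26d)$.*

*Proof.* Let $\phi_t$ be the support function of $Z_t$. Gaussian integration by parts gives $\operatorname{st}(Z_t)=\mathbb E[g\,\phi_t(g)]$. The difference $\Delta=\phi_t-\phi_{t+1}$ satisfies $0\le\Delta(g)\le2\|g\|$.

Let $u$ be the unit vector along $\operatorname{st}(Z_t)-\operatorname{st}(Z_{t+1})$, and let $\tau=\sqrt{8\log(26d)}$. Split the expectation according to whether $|u^Tg|\le\tau$, and apply Cauchy–Schwarz twice to the tail:

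$$\frac1{4\sqrt d}\le\mathbb E[u^Tg\,\Delta(g)]\le\tau\,\mathbb E\Delta+2\sqrt d\,\big(6e^{-\tau^2/2}\big)^{1/4}\le\tau\,\mathbb E\Delta+\frac1{8\sqrt d}.$$

So $\mathbb E\phi_t$ falls by at least $1/(8\tau\sqrt d)$ at each step. It always lies between $0$ and $\mathbb E\|g\|_\infty\le\sqrt{2\log(2d)}$. The bound on $N$ follows. $\square$

### A.2 Proof of Theorem 4.1

The adversary keeps a subspace $X$, a set $\mathcal L\ni1$ of *live* indices, and nonnegative vectors $p^a,q^a\in\mathbb R^d$ for $a\in\mathcal L$. Define

$$\Phi_a=\|p^a-e_a\|^2+\|q^a-e_a\|^2,\qquad\Phi=\sum_{a\in\mathcal L}\Phi_a .$$

After $t$ queries the following properties hold.

1. $\dim X\le t$ and $|\mathcal L|\ge d-4t$.
2. The vectors $p^a$ and $q^a$ agree with $e_a$ on the coordinates in $\mathcal L$.
3. Each $q^a$ is orthogonal to $X$. The product $(p^a)^Tq^{a'}$ equals $1$ if $a=a'$ and $0$ otherwise.
4. Every subspace $V$ with $X\subseteq V\subseteq X+\operatorname{span}\{p^a:a\in\mathcal L\}$ agrees with all answers so far.
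5. $\Phi+\sqrt d\le\sqrt d\,(1+C_0/\sqrt d)^t$.

Initially $X=\{0\}$, all indices are live, and $p^a=q^a=e_a$. Since $T<d/(2C_0)$, we always have $|\mathcal L|\ge d/2+1$.

**Answering a query $(W,b)$.** Let $P$ be the matrix with columns $p^a$. By property 3, $P$ is injective and its range meets $X$ only at $0$. So the subspaces in property 4 are exactly those of the form $X+PU$, with $U$ a subspace of $\mathbb R^{\mathcal L}$. For the same reason,

$$\min_{z\in X}\|P\xi+z-b\|_W^2=\|\xi-\bar b\|_{\bar W}^2+\text{const}$$

for some $\bar W\succ0$ and $\bar b\in\mathbb R^{\mathcal L}$. Let $z(\xi)$ be the minimizer on the left.

If $\bar b=0$, the adversary answers $z(0)$ and changes nothing. Otherwise it applies Lemma A.1 to $(\bar W,\bar b)$ with

$$\mathcal F=\{1\}\cup\{a:\Phi_a>40\,\Phi/|\mathcal L|\}.$$

Markov's inequality gives $|\mathcal F|\le1+|\mathcal L|/40\le|\mathcal L|/20$. The lemma returns $x,y\in\mathbb R^{\mathcal L}$ and indices $i,i',j,j'$, each with $\Phi_a\le80\Phi/d$. The adversary answers $Px+z(x)$. This answer is correct for $X+PU$ whenever $x\in U\subseteq y^\perp$.

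**Updating the state.** Add $Px$ to $X$, and remove $i,i',j,j'$ from $\mathcal L$. For each remaining index $a$, choose $i(a)\in\{i,i'\}$ with $y_ay_{i(a)}\le0$, and $j(a)\in\{j,j'\}$ with $x_ax_{j(a)}\le0$. Put

$$\alpha_a=|y_a/y_{i(a)}|,\qquad\beta_a=|x_a/x_{j(a)}|,$$

$$p^a_{\rm new}=p^a+\alpha_ap^{i(a)},\qquad q^a_{\rm new}=q^a+\beta_aq^{j(a)} .$$

The new vectors are nonnegative, and properties 1 and 2 persist. By construction and Lemma A.1,

$$y_a+\alpha_ay_{i(a)}=0,\qquad x_a+\beta_ax_{j(a)}=0,\qquad\sum_a(\alpha_a^2+\beta_a^2)\le C_0.\tag{10}$$

*Property 3.* We have $(q^a_{\rm new})^TPx=x_a+\beta_ax_{j(a)}=0$. The products $(p^a_{\rm new})^Tq^{a'}_{\rm new}$ keep their old values, because the four removed indices are distinct.

*Property 4.* A subspace allowed by the new state has the form $X_{\rm old}+PU$, where

$$x\in U\subseteq\operatorname{span}\big(\{x\}\cup\{e_a+\alpha_ae_{i(a)}\}_a\big).$$

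By (10) and $x^Ty=0$, we have $U\subseteq y^\perp$. The subspace therefore agrees with the new answer as well as the old ones.

*Property 5.* Write $\hat p^a=p^a-e_a$. These vectors vanish on all coordinates that were live before the query, including $i(a)$. Hence

$$\|p^a_{\rm new}-e_a\|^2=\alpha_a^2+\|\hat p^a+\alpha_a\hat p^{i(a)}\|^2,$$

and the same identity holds for the $q^a$. Sum over $a$. The triangle inequality, (10) and the choice of $\mathcal F$ give

$$\Phi_{\rm new}\le C_0+\Big(\sqrt\Phi+\sqrt{80C_0\Phi/d}\Big)^2\le C_0+\Big(1+\frac{C_0}{\sqrt d}\Big)\Phi .$$

The last step uses $80C_0\le d$ and $3\sqrt{80C_0}\le C_0$. Adding $\sqrt d$ to both sides gives

$$\Phi_{\rm new}+\sqrt d\le\Big(1+\frac{C_0}{\sqrt d}\Big)\big(\Phi+\sqrt d\big).$$

**The two instances.** When the algorithm stops, $\dim X\le T<r$ and

$$\Phi\le\sqrt d\,\big(e^{C_0T/\sqrt d}-1\big)\le B.$$

Extend $X$ to dimension $r$ by adding live vectors $p^a$ in two ways. To form $V_1$, include $p^1$. To form $V_0$, omit $p^1$. There are enough vectors because $|\mathcal L|-1\ge d/2\ge r$.

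Both subspaces give the same answers, by property 4. Take $p=p^1\in V_1$ and $q=q^1$. Property 3 gives $q\perp V_0$. Property 2 gives $p_1=q_1=1$ and $\|p\|^2+\|q\|^2=2+\Phi_1\le2+B$. $\square$

### A.3 Proof of Theorem 4.2

Set $B=\sqrt\kappa/2$. We have $\log(1+t/2)\ge\frac12\log(1+t)$ for $t\ge0$. So an algorithm that beats the stated bound with $c=1/(2C_0)$ meets the hypothesis of Theorem 4.1, by Lemma A.2.

The resulting vectors satisfy $\|p\|^2+\|q\|^2\le2+B\le\sqrt\kappa$. In particular, $\|p\|^2\|q\|^2\le\kappa/4$ and $\|p\|_\infty\le\sigma$. Let $\omega_0$ and $\omega_1$ be the values in Lemma A.3 for $V_0$ and $V_1$.

For $V_0$ we have $Hq=q$ and $\ell(q)=1$. For $V_1$ we have $Hp=\kappa p$, so every $x$ satisfies

$$\ell(x)\le p^Tx\le\|p\|\,\|x\|_H/\sqrt\kappa.$$

Therefore

$$\omega_0\ge\frac1{\|q\|^2},\qquad\omega_1\le\frac{\|p\|^2}\kappa.\tag{11}$$

It follows that $\omega_0\ge4\omega_1$, so the two intervals in Lemma A.3 are disjoint. The algorithm returns the same point on both instances, and that point cannot be acceptable for both. $\square$

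### A.4 Proof of Proposition 4.3

The three methods are classical. We check that each fits the oracle.

**$O(\sqrt\kappa)$ products.** FISTA, started at $0$, satisfies $F(x_k)-F(x_\star)\le2\kappa\|x_\star\|^2/(k+1)^2$ after $k$ products (Beck and Teboulle, 2009). Strong convexity gives $F(0)-F(x_\star)\ge\frac12\|x_\star\|^2$. So $k+1\ge4\sqrt\kappa$ suffices.

**$r+1$ products.** Let $N=H-I$, and let the columns of $\Omega$ be the vectors queried so far. Form the Nyström approximation

$$\hat N=N\Omega(\Omega^TN\Omega)^\dagger\Omega^TN=N^{1/2}\,\Pi_{\operatorname{range}(N^{1/2}\Omega)}\,N^{1/2}.$$

Minimize (5) with $I+\hat N$ in place of $H$, and query the minimizer $x$. If $Nx=\hat Nx$, then $x$ satisfies the optimality conditions of the true problem. Otherwise, appending $x$ to $\Omega$ raises the rank of $\hat N$. This can happen at most $r$ times.

**$O(\sqrt d\log(d\kappa))$ solves.** This is the short-step method of Kojima et al. (1989). Call $x>0$ *$\mu$-centered for the linear term $g$* if $y=Hx-g$ satisfies $\|x\circ y-\mu\mathbf 1\|\le\mu/4$.

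Let $|\mu'-\mu|\le\mu/(10\sqrt d)$. One solve with $H+\operatorname{diag}(y/x)$ gives $\Delta x$ and $\Delta y=H\Delta x$ with

$$y\circ\Delta x+x\circ\Delta y=\mu'\mathbf 1-x\circ y .$$

Put $a=\sqrt{y/x}\circ\Delta x$ and $a'=\sqrt{x/y}\circ\Delta y$. Since $a^Ta'\ge0$,

$$\|a\|^2+\|a'\|^2\le\|a+a'\|^2\le\frac{(0.35\mu)^2}{0.75\mu}<\frac\mu6 .$$

Thus $|\Delta x_i|<x_i$ for all $i$. The new centering error is $\|a\circ a'\|\le\mu/12\le\mu'/8$.

Start from $x=\mathbf 1$, which is $1$-centered for $g=H\mathbf 1-\mathbf 1$, and increase $\mu$. Centered points satisfy $\|x\|^2\le2d\mu+\|g\|\,\|x\|$, and $\|g\|\le\kappa\sqrt d$. Once $\mu$ reaches a fixed polynomial in $d\kappa$, replacing $g$ by $e_1$ changes $x\circ y$ by at most $\mu/8$ in norm. The point is then centered for $e_1$.

Now decrease $\mu$ until the duality gap $x^Ty\le2d\mu$ is at most $1/(8\kappa)$. Since $\omega\ge1/\kappa$, the point is acceptable. Both stages take $O(\sqrt d\log(d\kappa))$ steps.

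**The Farkas problem.** Take $\kappa=4(1+B)^2$ and $\sigma=\infty$. By the argument for (11), the two alternatives give $\omega\le1/(4(1+B))$ and $\omega\ge1/(1+B)$. An acceptable point distinguishes them by Lemma A.3, and Lemma A.2 simulates the queries. Alternatively, projecting $e_1,\dots,e_d$ determines $V$. $\square$

### A.5 Proof of Corollary 4.4

In both parts we use Theorem 4.1 with $r=\lfloor d/2\rfloor$.

**Part 1.** Put

$$\kappa=\sqrt{\Lambda/d},\qquad\delta=(\kappa d)^{-1/2},\qquad u=(1,\delta,\dots,\delta),\qquad U=\operatorname{diag}(u).$$

Let $Q=U^{-1}HU^{-1}$, with $H$ as in (5). Then $I\preceq Q\preceq\Lambda I$, and a Hessian query to $Q$ is one Hessian query to $H$.

Substitute $\alpha=Ux$ and drop the upper bounds. The problem then has the form in Lemma A.3, with $\ell(x)=u^Tx$ on the orthant and $-\infty$ elsewhere. Its solution has $\mathbf 1^T\alpha=\omega\le\|u\|^2\le2$. So the upper bounds do not change the optimum.

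Apply Theorem 4.1 with $B=\sqrt\kappa/4$. Since $\kappa\ge d^2$, we get $\|p\|^2\|q\|^2\le\kappa/16$. As before, $\omega_0\ge1/\|q\|^2$. For $V_1$ and $x\ge0$,

$$\ell(x)\le p^Tx+\delta\sqrt d\,\|x\|\le2\|p\|\,\|x\|_H/\sqrt\kappa .$$

Hence $\omega_1\le4\|p\|^2/\kappa\le\omega_0/4$, and no point is acceptable for both instances. Finally, $B/\sqrt d\ge\Lambda^{1/10}/4$, which gives the stated bound.

**Part 2.** Put

$$B=\gamma^{-1/2},\qquad L=\sqrt{d(1+B)},\qquad\delta=\frac1{2L},\qquad u=\mathbf 1-e_1.$$

The matrix $M=I+\delta(ue_1^T-e_1u^T)$ is invertible, since $M-I$ is skew-symmetric. Take $A=\Pi_{MV}$.

A projection query $(W,b)$ to $MV$ is simulated by the query $(M^TWM,M^{-1}b)$ to $V$. A product with $A$ is one such query. The solution of $(A^TWA+\rho I)x=b$ is $(I-A)b/\rho$ plus the projection of $(W+\rho I)^{-1}b$ onto $MV$ with weights $W+\rho I$. So each operation costs at most two queries.

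Theorem 4.1 gives $p$ and $q$ with $\ell_1$ norms at most $L$.

For $V_1$, we have $Mp\ge\delta\mathbf 1$ and $\|Mp\|_1\le2L$. The point $x=\delta^{-1}\log(20d)\,Mp$ has objective at most

$$\frac1{20}+4\gamma L^2\log(20d)\le\frac1{20}+\frac{8\log(20d)}d\le\frac1{10}.$$

For $V_0$, the vector $q'=M^{-T}q$ is orthogonal to $MV_0$. Its entries are

$$q'_1=\frac{1-\delta u^Tq}{1+\delta^2(d-1)}>0,\qquad q'_a=q_a+\delta q'_1>0\quad(a\ne1).$$

So every vector $Ax$ has a nonpositive entry, and the optimal value is at least $\log2$.

The two optimal values differ by more than $1/2$. The bound follows because $B/\sqrt d\ge\gamma^{-3/8}$. $\square$

### A.6 Proof of Theorem 4.5

By (4), the KKT pair stays in $\mathcal K$. Fix a phase and write $S(p,q)=s\circ p+q/s$.

**Step 1: the search region lies in an $\ell_1$ ball.** At the start of the phase,

$$\Psi_\delta\le\Psi_{4\delta}\le4d\sqrt\delta\quad\text{on }\mathcal K .$$

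For $k=1$ this holds on the whole box. For $k>1$ it follows from the stopping rule of the previous phase.

The gradient of $\Psi_\delta$ at its maximizer $(p^\circ,q^\circ)$ is $\frac12(s,1/s)$. First-order optimality gives, for all $(p,q)\in\mathcal K$,

$$\|S(p,q)\|_1\le\|S(p^\circ,q^\circ)\|_1\le2\Psi_\delta(p^\circ,q^\circ)\le8d\sqrt\delta.\tag{12}$$

This remains true as $\mathcal K$ shrinks.

**Step 2: each update excludes a Euclidean ball.** Let $(x,y)$ be the answer at $v$, so that $y\in\partial f(x)$ and $S(x,y)=v$. Suppose $(p,q)\in[0,1]^{2d}$ satisfies the new cut and $\Psi_\delta(p,q)\ge2d\sqrt\delta$. By Cauchy–Schwarz,

$$4d\delta\le\sum_i(p_i+\delta)(q_i+\delta)\le p^Tq+3d\delta .$$

The inequality $\|a+a'\|^2\ge4a^Ta'$ then gives

$$\|S(p,q)-v\|^2\ge4(p-x)^T(q-y)=4\big(p^Tq-\chi(p,q)\big)\ge4d\delta .$$

The sets $Z$ in this phase are compact, convex and nested. Their consecutive Steiner points are therefore at least $2\sqrt{d\delta}$ apart. Dividing by the radius in (12) gives the separation $1/(4\sqrt d)$. Lemma A.4 now bounds the number of updates in the phase.

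**Step 3: the answers are bounded.** Monotonicity and (12) give

$$\|s\circ(x-x_\star)\|^2+\|(y-y_\star)/s\|^2\le\|v-S(x_\star,y_\star)\|^2\le256d^2\delta .$$

Both $s_i^2$ and $s_i^{-2}$ are at most $2/\delta$. Hence $\|x-x_\star\|^2+\|y-y_\star\|^2\le512d^2$, and in every phase

$$\|x\|_1+\|y\|_1\le32d^{3/2}+2d\le34d^{3/2}.\tag{13}$$

**Step 4: the weights $\lambda$ exist.** Let $\eta=\varepsilon/(34d^{3/2})$. After the last phase, $\Psi_\delta<2d\sqrt\delta\le d\eta$ on $\mathcal K$.

Suppose some point of the box had $\chi_t\le-\varepsilon$ for every $t$. Raise each of its coordinates that is below $\eta$ to $\eta$. By (13), the resulting point satisfies every cut, so it lies in $\mathcal K$. But it has $\Psi_\delta\ge d\eta$, a contradiction.

Thus $\max_t\chi_t>-\varepsilon$ throughout the box. The cuts are affine, so the minimax theorem supplies $\lambda$.

**Step 5: accuracy.** Let $q$ be the indicator vector of the negative entries of $\hat x$. By convexity,

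$$f(\hat x)-f(x_\star)\le\sum_t\lambda_ty_t^T(x_t-x_\star)=\hat x^Tq-\sum_t\lambda_t\chi_t(x_\star,q)\le-\|\hat x_-\|_1+\varepsilon.\qquad\square$$

### A.7 Proofs of Corollaries 4.6 and 4.7

**Corollary 4.6.** Optimality gives $g\in\partial f(x_\star)$ with $-g\in\gamma\,\partial\|x_\star\|_1$. So the function $\tilde f$ of Section 3.1 has a KKT pair. Its primal entries lie in $[0,R]$, and its dual entries $\gamma\pm g_i$ lie in $[0,2\gamma]$.

Apply Theorem 4.5 to $\tilde f(R\,\cdot)/(2\gamma R)$ with accuracy $\varepsilon/(2\gamma R)$. After rescaling, the output $(x',x'')$ satisfies

$$\tilde f(x',x'')+2\gamma\big(\|x'_-\|_1+\|x''_-\|_1\big)\le f(x_\star)+\gamma\|x_\star\|_1+\varepsilon .$$

The left side equals $f(x'-x'')+\gamma\|x'\|_1+\gamma\|x''\|_1$. By the triangle inequality, $x'-x''$ is an $\varepsilon$-minimizer. $\square$

**Corollary 4.7.** Take $\kappa=(8\varepsilon)^{-1/2}$, $r=\lfloor d/2\rfloor$ and $f(x)=(\frac12x^THx-x_1)/\kappa$. By (9), the KKT pair lies in $[0,1]^{2d}$. Each $x$-update is one Hessian query.

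With $\sigma=\kappa$, the guarantee (7) reads $F(\hat x)-F(x_\star)\le1/(8\kappa)$. Since $\omega\ge1/\kappa$, the point $\hat x$ is acceptable. Theorem 4.2 now applies, and $\sqrt{\kappa/d}\ge\varepsilon^{-1/8}/2$ gives the stated bound.

Applying Theorem 4.5 to the same $f$ with $\varepsilon=1/(8\kappa^2)$ gives the SteinerSplit row of Table 1. $\square$
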